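\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\avg}{avg}

\title{Offline/Query Exchange Rates for Policy Extraction\\
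in Exogenous Contextual MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many query-time samples it takes to replace one offline sample. The setting is that of \citet{pla2026}: a discounted MDP with known dynamics is driven by i.i.d.\ contexts of unknown law, and the learner draws $n$ contexts in advance and $m$ fresh contexts per query. Let $\beta=(1-\gamma)^{-1}$. For value estimation, the two budgets are interchangeable. We show that for best-policy extraction they are not. At failure probability $\delta\le1/\beta$, a pair $(n,m)$ is achievable, up to logarithmic factors, if and only if $n+m/\beta^2\gtrsim\beta^3/\eps^2$. At constant confidence, an offline sample is still worth $\Omega(\beta)$ samples per query. The cause is the requirement that a repeated query return the same action. When actions may be redrawn at each visit, we give a planner with no offline phase and no memory that is $\eps$-optimal from every state and uses $\tO(\beta^3/\eps^2+S\beta^2)$ samples per decision, where $S$ is the number of controlled states. This is minimax optimal up to logarithmic factors for $S\le\beta/\eps^2$. The same budget suffices with stored actions if the context distribution is diffuse.
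\end{abstract}

\section{Introduction}

Many planners keep nothing from one decision to the next. They draw scenarios, solve the sampled problem, play its first action, and start again. Such a planner consumes far more data than one that draws a single sample and commits to the resulting policy, so one might expect it to perform at least as well. Its decisions, however, rest on different estimates and need not fit together. Packet routing illustrates the danger. Two routers with slightly different views of a network may each choose a nearly shortest route and still forward a packet to one another forever.

\citet{pla2026} introduced a framework in which this effect can be measured. It counts the $n$ samples drawn before deployment separately from the $m$ samples drawn to answer each query. For MDPs with known dynamics and exogenous i.i.d.\ contexts, they prove that $n+m=\Omega(\beta^3/\eps^2)$ is necessary and that $(\tO(\beta^3/\eps^2),0)$ is sufficient. Their lower bound is symmetric in the two budgets, while their algorithm uses only the first. For value estimation, the symmetry is real, since the offline algorithm can be run inside the query. For policy extraction, this would assemble a policy from many independent runs. We therefore ask: \emph{how many samples per query does it take to replace one offline sample?}

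\subsection{Related work.}

With a generative model and one shared sample, the minimax dependence on the horizon is $\beta^3$ \citep{azar2013,sidford2018,agarwal2020}. Planners that resample at every decision go back to \citet{kearns2002}; see also \citet{shariff2020}. Their analyses add up the errors of the individual decisions, which costs a factor $\beta$ in accuracy \citep{singh1994}. In our setting, this gives $m=\tO(\beta^5/\eps^2)$ when $n=0$. To our knowledge, nothing was known between this bound and $\Omega(\beta^3/\eps^2)$.

Replicable algorithms use a shared seed to return the same output on independent samples \citep{impagliazzo2022}. They have been studied in reinforcement learning \citep{karbasi2023,eaton2023,hopkins2025}, with an overhead polynomial in the number of states and in the inverse probability of disagreement. Policy extraction does not require independent runs to agree, so their lower bounds do not apply. We borrow from the coin-problem bound of \citet{impagliazzo2022} the idea of moving a parameter until a decision must flip. Our hard instance is a statistical analogue of loop-free route updates \citep{ludwig2015}. Consistency across independently answered queries is also the defining requirement of local computation algorithms \citep{rubinfeld2011}.

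Our upper bound starts from a classical fact: for a fixed initial distribution, a mixture of policies has the same occupancy measure as a Markov policy \citep{derman1966}. The closest use of this fact is by \citet{tarbouriech2023}, who obtain consistent Bayesian exploration by conditioning the optimal action on having reached the current state. Their planner has one posterior, common to all states, and a fixed initial distribution. We need a guarantee at every initial state, and we must sample the conditional law from data that differ at each query.

\subsection{Contribution.}

We determine the offline/query tradeoff for best-policy extraction (BPE) at high confidence: one offline sample is worth $\beta^2$ samples per query, up to logarithmic factors (Theorem~\ref{thm:lower} and Corollary~\ref{cor:region}). Thus the factor $\beta$ lost by summing errors cannot be avoided by any algorithm. We then show that it can be avoided once the policy is allowed to randomize (Theorem~\ref{thm:redraw}), or when the contexts supply the randomness (Corollary~\ref{cor:diffuse}). Without offline samples, the query costs are as follows.
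\[
\begin{array}{l|c}
\text{Objective} & m\text{ when }n=0\\ \hline
\text{BPE with }\delta\le1/\beta,\text{ or without a shared seed}
 & \widetilde\Theta(\beta^5/\eps^2)\\
\text{BPE with }\delta=1/6\text{ and a shared seed}
 & \Omega(\beta^4/\eps^2)\text{ and }\tO(\beta^5/\eps^2)\\
\text{BPE with redrawn actions, or with diffuse contexts}
 & \tO(\beta^3/\eps^2+S\beta^2)
\end{array}
\]
We do not close the gap in the second row, and we do not know whether the term $S\beta^2$ is necessary. No upper bound depends on the number of contexts.

\section{Setting and objectives}

\subsection{Exogenous contextual Markov decision process.}

\paragraph{Model.}
The sets $\Xcal$, $\Zcal$ and $\Acal$ of controlled states, contexts and actions are finite, with $S=|\Xcal|$ and $A=|\Acal|\ge2$. At time $t$, the agent sees $X_t$ and an independent context $Z_t\sim\mu$. It plays $a_t$, earns $r(X_t,a_t,Z_t)\in[0,1]$, and moves to $X_{t+1}\sim P(\cdot\mid X_t,a_t,Z_t)$. Both $r$ and $P$ are known, whereas $\mu$ can only be sampled. We take $\gamma\in[1/2,1)$, $\beta=(1-\gamma)^{-1}$ and $\eps\in(0,1]$.

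\paragraph{Policies and values.}
A stationary policy $\pi(a\mid x,z)$ has discounted value $V^\pi(x,z)$, and $V^\star$ is the optimal value. A bar denotes the average over $z\sim\mu$, as in $\bar V^\pi(x)$. For $v\in\mathbb R^S$, put
\[
q_v(x,a,z)=r(x,a,z)+\gamma\sum_yP(y\mid x,a,z)v(y),
\qquad
\gap(x,a,z)=V^\star(x,z)-q_{\bar V^\star}(x,a,z).
\]
For a function $c(x,a,z)$, let $c^\pi(x)$ be its mean under $z\sim\mu$ and $a\sim\pi(\cdot\mid x,z)$. Let $\bar P^\pi$ be the transition matrix of $(X_t)$ under $\pi$. The matrix $\Rcal_\pi=(I-\gamma\bar P^\pi)^{-1}$ is nonnegative with row sums $\beta$, and
\begin{equation}
v-\bar V^\pi=\Rcal_\pi(v-q_v^\pi).
\label{eq:res}
\end{equation}
Vector inequalities are coordinatewise, and $\|\cdot\|$ is the supremum norm.

\subsection{Learning objectives}

\begin{definition}[Mechanism]
An $(n,m)$-mechanism first draws at most $n$ contexts and records them, together with a \emph{shared seed} of unlimited length, in an offline transcript $\omega$. A query $(x,z)$ reads $\omega$, draws at most $m$ fresh contexts and private random bits, and returns an action. Queries do not communicate, so their answers are independent given $\omega$. The mechanism has \emph{no offline phase} if $\omega$ is constant.
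\end{definition}

\begin{definition}[Policy extraction]
\label{def:obj}
A mechanism defines a policy $\widehat\Pi$ in one of two ways.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item \emph{Stored actions (BPE).} Each pair is queried once, and its answer is played at every visit.
\item \emph{Redrawn actions (R-BPE).} A new query is made at each visit, so $\widehat\Pi(\cdot\mid x,z)$ is the law of the answer given $\omega$.
\end{enumerate}
The objective is met if $\PP\bigl(V^\star(x,z)-V^{\widehat\Pi}(x,z)>\eps\bigr)\le\delta$ for every fixed $(x,z)$.
\end{definition}

Objective (i) is that of \citet{pla2026}. We use their Theorem~1 in the form proved in their appendix: for $\alpha\in(0,1]$ and $\zeta\in(0,1)$, a sample of $\tO(\beta^3/\alpha^2)$ contexts yields, with probability at least $1-\zeta$, a vector $v$ with $\|v-\bar V^\star\|\le\alpha$ whose greedy policy is $\alpha$-optimal at every pair. Throughout, $\tO$ hides powers of logarithms of $S$, $A$, $\beta$, and the inverse accuracy and failure probability.

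\section{Policy Extraction with Stored Actions}

\subsection{Method}

Consider a corridor in which each action moves one site to the left or to the right. An unknown parameter $\theta$ determines which exit is better. When $\theta$ is near zero, either exit is acceptable. However, if two adjacent sites point at each other, the agent never leaves. We call this event a \emph{collision}.

As $\theta$ increases, every site must switch from left to right. A site that sees $m$ samples switches at random over a window of width about $\sigma=\sqrt{\beta^3/m}$, measured in units of value. All switches must occur within a range of width $O(\eps)$, and adjacent windows cannot overlap without causing collisions. In a corridor of length of order $\beta$, this suggests $\beta\sigma\lesssim\eps$, or $m\gtrsim\beta^5/\eps^2$. A proof must also account for offline data and a shared seed, which can move all the windows together.

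\subsection{Guarantees}

\begin{theorem}[Offline/query lower bounds]
\label{thm:lower}
Let $\beta\ge1600$, $\eps\in(0,1]$ and $\delta\in(0,1/6]$. There are a universal constant $c>0$ and two families of MDPs with two actions, whose members differ only in $\mu$, with the following properties.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item The first family has at most $\beta$ states and three contexts. Every mechanism that meets BPE on it satisfies
\[
n+(\delta+1/\beta)^2\,m\ge c\,\beta^3/\eps^2.
\]
If it has no offline phase, then $m\ge c\,\beta^5/\eps^2$, even for $\delta=1/6$.
\item The second family has $O(\beta^{5/2})$ states. Every mechanism that meets BPE on it satisfies
\[
n+m/\beta\ge c\,\beta^3/\eps^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Let $p_j$ be the probability, given $\omega$, that site $j$ of a corridor of length $N$ points right. A telescoping inequality bounds the average of $p_j(1-p_j)$ by the collision rate plus $1/N$. We follow the mean of $3p_j^2-2p_j^3$ as $\theta$ varies. It must change by a constant over an interval of length $O(\eps/\beta)$, whereas its derivative is $O\bigl(\sqrt{n/\beta}+(\delta+1/N)\sqrt{m/\beta}\bigr)$. Taking $N\asymp\beta$ gives (i).

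For (ii), the agent enters one of $\beta^2$ corridors of length $N\asymp\sqrt\beta$, each with its own parameter. A mechanism could try to confine all collisions to an event of probability $\delta$. It cannot, because the collision rate barely depends on any typical coordinate of $\theta$. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

Greedy replanning matches the first bound.

\begin{proposition}
\label{prop:greedy}
For every $\delta\in(0,1)$, BPE can be met with no offline phase and $m=\tO(\beta^5/\eps^2)$.
\end{proposition}

The proof is the standard summation of errors (Appendix~\ref{app:greedy}). Combining it with Theorem~\ref{thm:lower}(i) and the offline algorithm of \citet{pla2026} gives the whole tradeoff.

\begin{corollary}[Minimax budget region]
\label{cor:region}
Let $\beta\ge1600$ and $\delta\le1/\beta$. Up to logarithmic factors, an $(n,m)$-mechanism can meet BPE on every instance if and only if
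\[
n+m/\beta^2\gtrsim\beta^3/\eps^2.
\]
\end{corollary}

In particular, an offline budget that is a small constant multiple of $\beta^3/\eps^2$ does not reduce the order of the worst-case query cost.

\section{Policy Extraction with Redrawn Actions}
\label{sec:redraw}

\subsection{Method}

Redrawing removes permanent traps, but independent estimates can still make the agent change its mind at every step and pay for each change. We want it to act as if it had drawn one dataset $D$ at the start and followed the corresponding policy $\pi_D$. The only trace of this imaginary dataset is the current state. The planner therefore samples $D$ conditionally on $\pi_D$ having led to that state, and then plays $\pi_D$.

Two difficulties arise. First, this conditioning preserves the value only on average over the initial state. We give additional weight to imaginary trajectories that have already incurred some loss. This turns the average guarantee into a pointwise one at a logarithmic price. Second, the conditioning event typically has probability of order $1/S$ or less, so rejection sampling with fresh datasets would multiply the budget by $S$. We instead draw all candidate datasets of a trial from one pool, which is larger than a single dataset by only a polylogarithmic factor.

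\subsection{Algorithm}

For sufficiently large universal constants $C_0$ and $C_1$, set
\[
L=\Bigl\lceil C_0\log\frac{SA\beta}{\eps\delta}\Bigr\rceil,\quad
\eta=\frac{\eps}{1000L^2},\quad
\tau=\frac{\eta}{\beta L},\quad
\lambda=17\eta L,\quad
k=\Bigl\lceil C_1L\Bigl(\frac{\beta^3}{\eta^2}+S\beta^2\Bigr)\Bigr\rceil.
\]
A vector $v$ defines a soft backup, a nonnegative cost, and a softmax policy:
\[
g_v(x,z)=\tau\log\sum_ae^{q_v(x,a,z)/\tau},\qquad
c_v=g_v-q_v,\qquad
\pi_v(a\mid x,z)=e^{-c_v(x,a,z)/\tau}.
\]
For $D=(z_1,\dots,z_k)$, let $v_D$ be the fixed point of the $\gamma$-contraction $(\Tcal_Dv)(x)=\frac1k\sum_ig_v(x,z_i)$. Write $c_D$ and $\pi_D$ for its cost and policy. A \emph{pool} is a $k\times8L^2$ array of independent contexts. A \emph{transversal} is a dataset containing one entry from each row.

\begin{algorithm}[H]
\caption{\textsc{Rollout}$(D,D',x,z)$}
\begin{algorithmic}[1]
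\State Draw $X_0$ uniformly in $\Xcal$, and $T$ independently with $\PP(T=t)=(1-\gamma)\gamma^t$, $t\ge0$.
\State Simulate $\pi_D$ for $T$ steps from $X_0$, using fresh contexts.
\State Put $C_t=\sum_{s<t}c_{D'}(X_s,a_s,Z_s)$ and $W_t=1+\min\{1,C_t/\lambda\}$.
\State If $X_T=x$, \emph{succeed} with probability $W_T/2$ and output a label $a\sim\pi_D(\cdot\mid x,z)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Replan}$(x,z)$}
\begin{algorithmic}[1]
\For{$B=1,2,4,\dots,2^{\lceil\log_2(2S\beta)\rceil}$}
 \For{each of $2L^2$ independent trials}
  \State Draw a pool and an independent dataset $D'\sim\mu^k$.
  \State Run \textsc{Rollout}$(D,D',x,z)$ for $B$ independent uniform transversals $D$.
  \State Draw $I$ uniformly in $\{1,\dots,L\}$.
  \State If there are at least $I$ successes, \Return the label of the $I$-th one.
 \EndFor
\EndFor
\Statex Return a fixed action if no trial returns, or as soon as a rollout draws $T>\beta L$.
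\end{algorithmic}
\end{algorithm}

\subsection{Results and proof sketches}

\begin{theorem}[Redrawn actions]
\label{thm:redraw}
\textsc{Replan} has no offline phase and uses
\[
m=\tO\bigl(\beta^3/\eps^2+S\beta^2\bigr)
\]
contexts per query. For every $\mu$, the law $\pi$ of its answer satisfies $V^\star(x,z)-V^\pi(x,z)\le\eps$ for all $(x,z)$.
\end{theorem}

\begin{proof}[Proof sketch]
Let $\bar\pi$ be the law of the label of a rollout, conditionally on success. The occupancy measure weighted by $W_t$ is an occupancy measure of $\bar\pi$ whose mass grows multiplicatively as costs are paid. Since $W_t\le2$, the total growth from any one initial state is at most $2S$. Taking logarithms bounds the loss of $\bar\pi$ by $O(\lambda\log(2S))$ at every state.

Each rollout has the correct marginal law, however strongly the rollouts of a trial are correlated. A trial is therefore biased only when it has more than $L$ successes. On typical datasets, changing one context changes the probability of reaching $x$ by a factor of at most two. A hypercontractive inequality then shows that a pool is very unlikely to inflate this probability by more than a constant. Appendix~\ref{app:redraw} gives the full proof.
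\end{proof}

A query solves $\tO(S\beta)$ empirical planning problems. On the family of Theorem~\ref{thm:lower}(i), it uses $\tO(\beta^3/\eps^2)$ samples. Without an offline phase, storing the actions on this family thus multiplies the optimal query cost by $\beta^2$, up to logarithmic factors. Storage is harmless when contexts rarely repeat.

\begin{corollary}[Diffuse contexts]
\label{cor:diffuse}
If $\sum_z\mu(z)^2\le\beta^{-2}$, then for every $\delta\in(0,1)$, BPE with stored actions can be met with no offline phase and $m=\tO(\beta^3/\eps^2+S\beta^2)$.
\end{corollary}

The term $\beta^3/\eps^2$ is necessary in both results, for large $\beta$ and $\delta\le1/12$. Indeed, the two instances in Proposition~1 of \citet{pla2026} involve a single decision. If they are built for accuracy $12\eps$, an R-BPE mechanism errs at this decision with probability at most $1/6$, and their testing bound applies. Appending an independent uniform label to each context makes these instances diffuse without adding information.

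\section{Conclusion}

An offline sample gives all decisions a common estimate, in addition to saving work at query time. For deterministic policies at high confidence, it is worth $\beta^2$ samples per query. For randomized policies, the current state carries enough information to coordinate independent decisions, and the two budgets are interchangeable up to logarithmic factors when $S\le\beta/\eps^2$.

At constant confidence with a shared seed, the exchange rate lies between $\beta$ and $\beta^2$, and its value is open. It is also open whether redrawn actions attain the offline rate for much larger state spaces, where rollouts rarely reach the queried state.

\appendix

\section{Proofs: stored actions}

\subsection{Lower bounds}
\label{app:lower}

\paragraph{The common construction.}
Fix integers $M\ge1$ and $4\le N\le\beta/100$. Put
\[
\Delta=200\eps/\beta,\qquad b=2\eps/N,\qquad\text{so that}\quad\Delta\le b\le1/2.
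\]
Let $\Acal=\{-1,1\}$ and $\Zcal=\{0\}\cup\{-1,1\}^M$. For $\theta\in[-\Delta,\Delta]^M$, define
\[
\mu_\theta(0)=\gamma,\qquad
\mu_\theta(z)=\frac1\beta\prod_{i=1}^M\frac{1+\theta_iz_i}2\quad(z\ne0).
\]
There are $M(N+2)+4$ states.
\begin{itemize}[leftmargin=*]
\item The absorbing states $x_{-1},x_0,x_1$ have rewards $0,\frac12,1$.
\item For $i\le M$ and $s\in\{-1,1\}$, the \emph{exit} $e_{i,s}$ has reward $\frac12+b$. It loops under context $0$ and leads to $x_{sz_i}$ under $z\ne0$.
\item For $i\le M$ and $1\le j\le N$, the \emph{site} $(i,j)$ has reward $\frac12$. Under context $0$, action $a$ leads to $(i,j+a)$, where $(i,0)=e_{i,-1}$ and $(i,N+1)=e_{i,1}$. Other contexts lead to $x_0$.
\item The \emph{root} $o$ has reward $\frac12$. It leads to a uniform site under context $0$, and to $x_0$ otherwise.
\end{itemize}
For a deterministic policy, let $a_{ij}$ be its action and $\ell_{ij}$ its loss $V^\star-V^\pi$ at the pair $((i,j),0)$. The site is \emph{wrong} if $a_{ij}\theta_i<0$. It \emph{collides} if $j<N$, $a_{ij}=1$ and $a_{i,j+1}=-1$.

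\begin{lemma}[Losses]
\label{lem:loss}
A wrong site has $\ell_{ij}\ge\eps(99|\theta_i|/\Delta-3)$. A colliding site has $\ell_{ij}\ge\eps\beta/(2N)>\eps$. The loss at $(o,0)$ is $\gamma^2\avg_{ij}\ell_{ij}$.
\end{lemma}

\begin{proof}
Subtract $\beta/2$ from all values. The averaged value $u$ of $e_{i,s}$ solves $u=b+\gamma^2u+\gamma s\theta_i/2$. Thus $u=H(b+\gamma s\theta_i/2)>0$, where $H=(1-\gamma^2)^{-1}\ge\beta/2$.

Follow the policy from $(i,j)$ under context $0$. If the walk ever reverses, it oscillates forever, and the value at $((i,j),0)$ is zero. Otherwise it reaches $e_{i,a_{ij}}$ in $d\le N$ steps, and the value is $\gamma^{2d-1}H(b+\gamma a_{ij}\theta_i/2)$. Since
\[
(1-\gamma^{2N})(b+\Delta/2)\le\frac{2N}\beta\cdot\frac{3b}2=0.03\Delta,
\]
the optimal value is at least $H(b+\gamma|\theta_i|/2-0.03\Delta)$. Hence a wrong site loses at least $H(\gamma|\theta_i|-0.03\Delta)$, and a colliding site loses at least $0.97Hb$. The first two claims follow from $\gamma\ge0.99$ and $\ell_{ij}\ge0$. From the root, one factor $\gamma$ is the discount, and the other is the probability that the next context is $0$.
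\end{proof}

\begin{lemma}[Sensitivity]
\label{lem:fisher}
Let $\varphi\in[0,1]$ be a fixed function of $s$ samples from $\mu_\theta$ and of independent randomness. Then $\|\nabla_\theta\E_\theta\varphi\|_2\le\sqrt{s/\beta}$.
\end{lemma}

\begin{proof}
The score of one sample has coordinates $\one\{z\ne0\}z_i/(1+\theta_iz_i)$. They are centered and uncorrelated, with variances $1/(\beta(1-\theta_i^2))\le4/(3\beta)$. A directional derivative of $\E_\theta\varphi$ is the covariance of $\varphi$ with the total score in that direction. Apply Cauchy--Schwarz and $\Var\varphi\le1/4$.
\end{proof}

\paragraph{Undecided sites cause collisions.}
Pad all samples to their maximal sizes, and write $p_{ij}=\PP_\theta(a_{ij}=1\mid\omega)$. For fixed $\omega$, this is a polynomial in $\theta$ with $\|\nabla p_{ij}\|_2\le\sqrt{m/\beta}$. Let $t$ be the fraction of colliding sites. Conditional independence gives
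\[
\bar t:=\E_\theta[t\mid\omega]=\frac1{MN}\sum_i\sum_{j<N}p_{ij}(1-p_{i,j+1}).
\]
For all $p,p'$, we have $p(1-p)\le p(1-p')+\frac12(p'^2-p^2)$. Summing along each corridor, and bounding the term $j=N$ by $1/4$, yields
\begin{equation}
\avg_{ij}p_{ij}(1-p_{ij})\le\bar t+1/N.
\label{eq:tele}
\end{equation}
We use the function $\phi(p)=3p^2-2p^3$. It maps $[0,1]$ to itself and satisfies
\[
\phi'(p)=6p(1-p),\qquad\phi(1-p)=1-\phi(p),\qquad\phi(p)\le\tfrac98p.
\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $M=1$ and $N=\lfloor\beta/100\rfloor$, and drop the index $i$. By Lemma~\ref{lem:loss}, each site collides with probability at most $\delta$, for every $\theta$. At $\theta=\pm\Delta$, each site is wrong with probability at most $\delta$. Hence $f(\theta)=\E_\theta\avg_j\phi(p_j)$ satisfies
\[
f(\Delta)-f(-\Delta)\ge1-\tfrac94\delta\ge\tfrac58.
\]
The parameter enters $f$ through the law of $\omega$ and through the $p_j$. The product rule, Lemma~\ref{lem:fisher} and \eqref{eq:tele} give
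\[
|f'(\theta)|\le\sqrt{n/\beta}+6(\delta+1/N)\sqrt{m/\beta}.
\]
Integrating, $\sqrt n+6(\delta+1/N)\sqrt m\ge5\sqrt\beta/(16\Delta)$, which proves the first claim.

Without an offline phase, the $p_j$ are deterministic and $p_j(1-p_{j+1})\le1/6$. Let $\theta^{(j)}$ be the smallest solution of $p_j=1/2$ in $[-\Delta,\Delta]$. Then $p_{j+1}(\theta^{(j)})\ge2/3$, so $\theta^{(j+1)}\le\theta^{(j)}-\frac16\sqrt{\beta/m}$. Summing over $j$ gives $m\ge\beta(N-1)^2/(144\Delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Take $\kappa=\beta^{-1/2}$, $N=\lfloor\sqrt\beta/10\rfloor$ and $M=\lceil\beta^2\rceil$. Define
\[
\bar\theta=\avg_i\frac{|\theta_i|}\Delta,\qquad
w=\avg_{ij}\frac{|\theta_i|}\Delta\one\{(i,j)\text{ is wrong}\}\le\bar\theta.
\]
Apply BPE at $(o,0)$. By Lemma~\ref{lem:loss}, with probability at least $5/6$ we have $t\le0.3\kappa$ and $w\le0.05$. Given $\omega$, the variable $t$ averages $M$ independent variables in $[0,1]$. If $\bar t>\kappa$, Chebyshev's inequality therefore gives $\PP_\theta(t\le0.3\kappa\mid\omega)\le1/(M\kappa^2)\le0.1$. It follows that
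\begin{equation}
\PP_\theta(\bar t\le\kappa)\ge0.8,\qquad\E_\theta w\le0.05+\bar\theta/6.
\label{eq:root}
\end{equation}

Choose a $C^1$ function $\psi$ with values in $[0,1]$, equal to one on $[0,\kappa]$ and zero on $[2\kappa,\infty)$, with $|\psi'|\le2/\kappa$. Set
\[
Y_i=\avg_j\bigl(2\phi(p_{ij})-1\bigr),\qquad G_i(\theta)=\E_\theta[\psi(\bar t)Y_i].
\]
The properties of $\phi$ give $\avg_i\theta_iY_i/\Delta\ge\bar\theta-\frac94\E_\theta[w\mid\omega]$. By \eqref{eq:root},
\begin{equation}
\avg_i\theta_iG_i(\theta)/\Delta\ge0.425\,\bar\theta-0.1125.
\label{eq:corr}
\end{equation}
On the other hand, Lemma~\ref{lem:fisher} and the product rule give
\[
|\partial_iG_i|\le2\sqrt{\frac n\beta}
+12\sqrt{\frac m\beta}\,\E_\theta\Bigl[\psi(\bar t)\avg_jp_{ij}(1-p_{ij})\Bigr]
+\frac2\kappa\E_\theta|\partial_i\bar t|.
\]
Average over $i$. By \eqref{eq:tele}, the middle expectation averages to at most $2\kappa+1/N\le22\kappa$. Also $\|\nabla\bar t\|_2\le2\sqrt{m/\beta}$, so $\avg_i|\partial_i\bar t|\le2\sqrt{m/(\beta M)}\le2\kappa^2\sqrt{m/\beta}$. Therefore
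\[
\avg_i|\partial_iG_i|\le2\sqrt{n/\beta}+268\sqrt m/\beta.
\]
Finally, draw $\theta$ uniformly in $[-\Delta,\Delta]^M$. The right side of \eqref{eq:corr} has mean $0.1$. Integration by parts, as in the van Trees inequality \citep{gill1995}, gives $\E[\theta_iG_i]=\frac12\E[(\Delta^2-\theta_i^2)\partial_iG_i]$. Thus $0.1\le\Delta\bigl(\sqrt{n/\beta}+134\sqrt m/\beta\bigr)$, which proves the claim.
\end{proof}

\subsection{Upper bound}
\label{app:greedy}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
At each query, run the algorithm of \citet{pla2026} with $\alpha=\eps/(4\beta)$ and $\zeta=\delta\eps/(4S\beta^2)$, and return the greedy action. A successful run has gap at most $\eps/(2\beta)$, and any run has gap at most $\beta$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ the contexts with a failed run have mass at most $\eps/(2\beta^2)$ at every state. Then $\gap^{\widehat\Pi}\le\eps/\beta$, and \eqref{eq:res} gives $\bar V^\star-\bar V^{\widehat\Pi}\le\eps$. The run at the initial pair fails with probability at most $\delta/2$. If it succeeds, the loss is at most $\eps/(2\beta)+\gamma\eps\le\eps$.
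\end{proof}

\section{Proofs: redrawn actions}
\label{app:redraw}

Put $\Gamma=SA\beta/(\eps\delta)$ and $\zeta=2^{-L}$. A quantity is \emph{negligible} if it is at most $C(\Gamma L)^C\zeta$ for a universal $C$ independent of $C_0$. Finitely many such bounds occur. We fix $C_0$ so large that each is below $1/(100L\Gamma^3)$ and $L\ge66$. In particular, $\log A\le L$, $8S\beta\le2^L$, and we may assume $\log(4S/\zeta)\le L$.

\subsection{The empirical model}

Let $(\Tcal v)(x)=\E_{Z\sim\mu}g_v(x,Z)$, with fixed point $U$, and put $\Ecal_D=\Tcal_D-\Tcal$. Since $\tau\log A\le\eta/\beta\le1$, we have $g_v\in[0,2\beta]$ whenever $v\in[0,2\beta]^S$. Hence $U$ and $v_D$ lie in this cube, and $c_D\le2\beta$. The map $v\mapsto g_v(x,z)$ is convex and $\gamma$-Lipschitz, with gradient $\gamma\sum_a\pi_v(a\mid x,z)P(\cdot\mid x,a,z)$.

Write $\sigma^2(x)=\Var_\mu g_U(x,Z)$. Call $D$ \emph{good} if
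\begin{align}
|\Ecal_DU|&\le\sigma\sqrt{2L/k}+2\beta L/k,\label{eq:g1}\\
\|\Ecal_Dv-\Ecal_Dv'\|&\le\|v-v'\|/(2\beta)+\beta/k
\qquad\text{for all }v,v'\in[0,2\beta]^S.\label{eq:g2}
\end{align}

\begin{lemma}[Accuracy]
\label{lem:acc}
A dataset $D\sim\mu^k$ is good with probability at least $1-\zeta$. If $D$ and $D'$ are good, then:
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $\|\Rcal_\pi c_D^\pi-(\bar V^\star-\bar V^\pi)\|\le3\eta$ for every stationary policy $\pi$;
\item $\Rcal_{\pi_D}c_{D'}^{\pi_D}\le6\eta$;
\item at every pair, an action drawn from $\pi_D$ has $c_D\le\eta$ with probability at least $1-\zeta$. Such an action has $c_{D'}\le5\eta$ and $\gap\le5\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bernstein's inequality and a union bound over states give \eqref{eq:g1} with probability at least $1-\zeta/2$. For \eqref{eq:g2}, take a grid of mesh $h=\beta/(8k)$ in the cube. For fixed grid points $v,v'$, Hoeffding's inequality shows that a coordinate of $|\Ecal_Dv-\Ecal_Dv'|$ exceeds $\|v-v'\|/(2\beta)$ with probability at most $2e^{-k/(8\beta^2)}$. For large $C_1$, the union of these $S(16k+1)^{2S}$ events has probability at most $\zeta/2$. As $\Ecal_D$ is $2$-Lipschitz, leaving the grid adds at most $5h\le\beta/k$.

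We next use the total-variance argument of \citet{azar2013}, in the algebraic form of \citet{pla2026}. For any $(x,a,z)$, let $y=\gamma\sum_{x'}P(x'\mid x,a,z)U(x')$. Then $0\le y\le g_U\le2\beta$, so $g_U^2\le y^2+4\beta(g_U-y)$. Averaging under any policy $\pi$ and using Jensen's inequality gives
\[
\sigma^2\le(I-\gamma\bar P^\pi)(4\beta U-U^2).
\]
Thus $\Rcal_\pi\sigma^2\le4\beta^2$, and $\Rcal_\pi\sigma\le2\beta^{3/2}$ by Cauchy--Schwarz. With $v=v_D$, \eqref{eq:g1} and \eqref{eq:g2} now give, for every $\pi$,
\[
\Rcal_\pi|\Ecal_Dv|\le2\beta^{3/2}\sqrt{2L/k}+3\beta^2L/k+\tfrac12\|v-U\|
\le\tfrac12\eta+\tfrac12\|v-U\|.
\]
We have $v-U=\Ecal_Dv+\Tcal v-\Tcal U$, so convexity yields $\Rcal_{\pi_U}\Ecal_Dv\le v-U\le\Rcal_{\pi_v}\Ecal_Dv$. Hence $\|v-U\|\le\eta$, and $\Rcal_\pi|\Ecal_Dv|\le\eta$ for every $\pi$. Since $v-q_v^\pi=\Ecal_Dv+c_D^\pi$, identity \eqref{eq:res} gives
\[
\|v-\bar V^\pi-\Rcal_\pi c_D^\pi\|\le\eta.
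\]
For an optimal $\pi$, this implies $v\ge\bar V^\star-\eta$. For $\pi=\pi_D$, the entropy bound $c_D^{\pi_D}\le\tau\log A$ implies $v\le\bar V^{\pi_D}+2\eta$. Therefore $\|v-\bar V^\star\|\le2\eta$ and $\bar V^\star-\bar V^{\pi_D}\le3\eta$. These prove (i), and (ii) follows by applying (i) to $D'$.

The actions with $c_D>\eta$ have total probability at most $Ae^{-\eta/\tau}\le\zeta$. Both $v_{D'}$ and $\bar V^\star$ are within $2\eta$ of $v$, so $c_{D'}$ and $\gap$ are at most $c_D+4\eta$. This proves (iii).
\end{proof}

\subsection{The value of the conditioned policy}

Consider one rollout with independent $D,D'\sim\mu^k$. For the analysis, continue its trajectory beyond time $T$. Its success probability at $x$ is
\[
p(x)=\tfrac12\E[W_T\one\{X_T=x\}]\ge\frac1{2S\beta},
\]
and the law of its label given success is
\[
\bar\pi(a\mid x,z)=
\frac{\E[W_T\one\{X_T=x\}\pi_D(a\mid x,z)]}{\E[W_T\one\{X_T=x\}]}.
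\]

\begin{lemma}[Guarantee at every state]
\label{lem:value}
$\|\bar V^\star-\bar V^{\bar\pi}\|\le\eps/3$.
\end{lemma}

\begin{proof}
\emph{The weight is rarely capped.} Fix good $D,D'$ and truncate each cost at $5\eta$. By Lemma~\ref{lem:acc}(iii) and $\E[T+1]=\beta$, this changes $C_{T+1}$ with probability at most $\beta\zeta$. From any state, the truncated total has mean at most $6\eta$, by Lemma~\ref{lem:acc}(ii). It therefore reaches $12\eta$ with probability at most $1/2$, and is below $17\eta$ when it first does so. Apply this $L$ times, using the strong Markov property and the memorylessness of $T$. Including bad datasets, we obtain
\begin{equation}
\PP(C_{T+1}>\lambda)\le(\beta+3)\zeta.
\label{eq:cap}
\end{equation}

\emph{A weighted flow equation.} Write $Y_t=(X_t,a_t,Z_t)$. For a triple $y=(x,a,z)$ with $\mu(z)>0$, define $\rho_0(y)$, $\rho(y)$, $\iota(y)$ and $e(y)$ as $\E\sum_t\gamma^t\Xi_t\one\{Y_t=y\}$, where $\Xi_t$ is respectively
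\[
1,\qquad W_t,\qquad W_{t+1}-W_t,\qquad c_{D'}(Y_t)\one\{C_{t+1}>\lambda\}.
\]
Then $\rho\le2\rho_0$, $\sum_y\rho(y)\le2\beta$, and $h:=\iota/\rho\in[0,1]$. By \eqref{eq:cap}, $\sum_ye(y)\le2\beta^2(\beta+3)\zeta$ is negligible.

Let $\bar c=\E c_{D'}$. The trajectory is independent of $D'$, and $c_{D'}(Y_t)=\lambda(W_{t+1}-W_t)$ whenever $C_{t+1}\le\lambda$. Hence $\rho_0\bar c\le\lambda\iota+e$, and so
\begin{equation}
\bar c\le2\lambda h+2e/\rho.
\label{eq:cost}
\end{equation}
Let $\rho(x)$ be the state marginal of $\rho$. The context $Z_t$ is independent of $(D,X_t,W_t)$, so $\rho(x,a,z)=\rho(x)\mu(z)\bar\pi(a\mid x,z)$. The weight $W_{t+1}$ is determined before $X_{t+1}$ is drawn, so
\[
\rho(x')=\frac1S+\gamma\sum_y\rho(y)\bigl(1+h(y)\bigr)P(x'\mid y).
\]

\emph{From the flow to each initial state.} Let $\E_x^{\bar\pi}$ denote expectation under $\bar\pi$ from $X_0=x$. Iterating the last equation and keeping only the mass that starts at $x$ gives
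\begin{equation}
\E_x^{\bar\pi}\sum_t\gamma^t\one\{Y_t=y\}\prod_{s<t}\bigl(1+h(Y_s)\bigr)\le S\rho(y).
\label{eq:dom}
\end{equation}
Summing over $y$ yields $\E_x^{\bar\pi}\prod_{s<T}(1+h(Y_s))\le2S$. Now use Jensen's inequality, $\log(1+h)\ge h/2$, and $\PP(T>s)\ge\gamma^s/2$. We get $\Rcal_{\bar\pi}h^{\bar\pi}\le4\log(2S)$. Dropping the product in \eqref{eq:dom} gives $\Rcal_{\bar\pi}(e/\rho)^{\bar\pi}\le S\sum_ye(y)$.

Finally, average Lemma~\ref{lem:acc}(i) over good $D'$. These have probability at least $1/2$, and costs are nonnegative. Together with \eqref{eq:cost}, this gives
\[
\bar V^\star-\bar V^{\bar\pi}
\le3\eta+2\Rcal_{\bar\pi}\bar c^{\,\bar\pi}
\le3\eta+16\lambda\log(2S)+4S\sum_ye(y).
\]
The first two terms sum to at most $275\eta L^2=0.275\eps$, and the last is negligible.
\end{proof}

\subsection{Sampling the conditioned policy}

Fix $x$, and let $f(D)=\PP(X_T=x\mid D)\in[1/(S\beta),1]$. Write $d_H$ for the Hamming distance between datasets.

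\begin{lemma}[Multiplicative stability]
\label{lem:stab}
If $D_1$ and $D_2$ are good, then $f(D_1)\le2^{d_H(D_1,D_2)}f(D_2)$.
\end{lemma}

\begin{proof}
The range of $f$ settles the case $d_H>L$. For $1\le d_H\le L$, we prove $f(D_1)\le2f(D_2)$. Write $v_i=v_{D_i}$, $\pi_i=\pi_{D_i}$ and $u=v_1-v_2$. The two empirical operators differ by at most $2\beta L/k$ on the cube, so $\|u\|\le2\beta^2L/k$. By \eqref{eq:g2},
\begin{equation}
\|u-(\Tcal v_1-\Tcal v_2)\|
=\|\Ecal_{D_1}v_1-\Ecal_{D_1}v_2+(\Tcal_{D_1}-\Tcal_{D_2})v_2\|
\le4\beta L/k.
\label{eq:diff}
\end{equation}
Let $\tilde v=v_2+Lu$ and $\tilde\pi=\pi_{\tilde v}$. Since $q_v$ is affine in $v$,
\[
\pi_1^L\pi_2^{1-L}=\tilde\pi\,e^{\xi},\qquad
\xi(x',z):=\frac{g_{\tilde v}-g_{v_2}-L(g_{v_1}-g_{v_2})}{\tau}(x',z).
\]
Convexity gives $\xi\ge0$. The Lipschitz bound gives $\xi\le2L\|u\|/\tau\le4\eta L^2\le1$. Bounding $g_{\tilde v}-g_{v_2}$ by the gradient at $\tilde v$, and then using \eqref{eq:diff}, gives
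\[
\xi^{\tilde\pi}\le\frac L\tau\Bigl[(\gamma\bar P^{\tilde\pi}-I)u+\frac{4\beta L}k\Bigr],
\qquad\text{hence}\qquad
\Rcal_{\tilde\pi}\xi^{\tilde\pi}\le\frac{6\beta^2L^2}{k\tau}\le6\eta L^2\le\frac14.
\]
We now use Khasminskii's expansion. Write $\xi_s=\xi(X_s,Z_s)$, bound $e^{\xi_s}\le1+2\xi_s$, and expand $\prod_{s<T}(1+2\xi_s)$. By the Markov property, the terms of degree $j$ have total expectation at most $2^{-j}$ under $\tilde\pi$. The likelihood ratio $\Lambda=\prod_{s<T}(\pi_1/\pi_2)(a_s\mid X_s,Z_s)$ therefore satisfies
\[
\E^{\pi_2}\Lambda^L=\E^{\tilde\pi}\prod_{s<T}e^{\xi_s}\le2.
\]
H\"older's inequality gives $f(D_1)\le2^{1/L}f(D_2)^{1-1/L}\le(2S\beta)^{1/L}f(D_2)\le2f(D_2)$.
\end{proof}

The next lemma is a hypercontractive inequality, proved by the usual tensorization method \citep{bonami1970}. The ratio condition makes it independent of the atoms of $\mu$.

\begin{lemma}[Resampling from a pool]
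\label{lem:hyper}
Let $F:\Zcal^k\to[2^{-L},1]$ change by a factor of at most two when one coordinate changes. Let $\bar F$ be its average over the transversals of a random pool. Then $\E\bar F^L\le(2\E_{\mu^k}F)^L$.
\end{lemma}

\begin{proof}
Put $K=8L^2$ and $s=1+1/L$. First consider one row, and a positive function $\varphi$ with $\max\varphi\le2\min\varphi$. Normalize $\E\varphi=1$, so that $\varphi\in[1/2,2]$, and let $\nu=\Var\varphi\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E\bar\varphi^L\le\E e^{L(\bar\varphi-1)}
=\bigl(\E e^{L(\varphi-1)/K}\bigr)^K\le e^{L^2\nu/K}=e^{\nu/8}.
\]
Taylor's formula on $[1/2,2]$ gives $\E\varphi^s\ge1+s(s-1)\nu/4$, so $\log\|\varphi\|_s\ge\nu/(8L)$. Hence $\|\bar\varphi\|_L\le\|\varphi\|_s$. By H\"older's inequality, any $L$ such functions satisfy
\begin{equation}
\E\prod_{j=1}^L\bar\varphi_j\le\prod_{j=1}^L\|\varphi_j\|_s.
\label{eq:row}
\end{equation}
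We extend \eqref{eq:row} by induction on $k$ to positive functions $F_1,\dots,F_L$ on $\Zcal^k$ with the ratio property. Condition on the first $k-1$ rows, expand each $\bar F_j$ as an average over their transversals $d$, and apply \eqref{eq:row} to the last row. This replaces $F_j$ by $d\mapsto\|F_j(d,\cdot)\|_s$, which has the ratio property and the same $L^s$ norm. Thus $\|\bar F\|_L\le\|F\|_s$. Finally, $\|F\|_s\le(\E F)^{1/s}\le2\E F$, because $2^{-L}\le F\le1$.
\end{proof}

\begin{lemma}[Law of the answer]
\label{lem:law}
At every pair, the law of the answer of \textsc{Replan} is within negligible total variation distance of $\bar\pi(\cdot\mid x,z)$.
\end{lemma}

\begin{proof}
There are at most $16L^2S\beta$ rollouts, and each has $\PP(T>\beta L)\le e^{-L}$. Removing the cap on $T$ therefore changes the law negligibly. We analyze the uncapped procedure, with law $\pi$.

Define
\[
F(D)=\min\Bigl\{1,\ \min_{D_1\text{ good}}2^{d_H(D,D_1)}f(D_1)\Bigr\}.
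\]
This function satisfies the assumptions of Lemma~\ref{lem:hyper}, and equals $f$ on good datasets by Lemma~\ref{lem:stab}. With $p=p(x)$, we have $\E F\le\E f+\zeta\le3p$.

Let $B^\star$ be the first size with $B^\star p\ge1$. It occurs in the loop, and $B^\star p\le2$. Consider a trial of size $B\le B^\star$, with $J$ successes. Each transversal has law $\mu^k$, so one of them is bad with probability at most $B\zeta$. Given the pool, the $B$ events ``$D$ is good and $X_T=x$'' are independent, each with probability at most $\bar F$. Hence
\[
\PP(J\ge L)\le B\zeta+\binom BL\E\bar F^L
\le B\zeta+\frac{12^L}{L!}\le(B+1)\zeta.
\]
In particular, $\E(J-L)_+$ is negligible. The expected number of successes with label $a$ is exactly $Bp\,\bar\pi(a\mid x,z)$. Each of the first $L$ successes is selected with probability $1/L$. The trial thus returns $a$ with probability
\[
\frac{Bp\,\bar\pi(a\mid x,z)-o_B(a)}L,
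\qquad o_B\ge0,\quad\sum_ao_B(a)=\E(J-L)_+.
\]
A trial of size $B^\star$ returns with probability at least $1/(2L)$. The procedure therefore stops at a size $B\le B^\star$ with probability at least $1-e^{-L}$. Sum the last display over these trials, weighted by the probabilities of reaching them. This gives $\pi(a\mid x,z)\ge(1-e^{-L})\bar\pi(a\mid x,z)-o(a)$, where $o\ge0$ has negligible total mass. The claim follows.
\end{proof}

\subsection{The policy guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:redraw}]
There are at most $2L^3$ trials, each drawing $(8L^2+1)k$ contexts for its pool and $D'$. The rollouts use at most $16L^3S\beta^2$ further contexts. Thus
\[
m=O\bigl(L^{10}\beta^3/\eps^2+L^6S\beta^2\bigr).
\]
By \eqref{eq:res}, $\|\bar V^\pi-\bar V^{\bar\pi}\|$ is at most $\beta^2$ times the largest total variation distance between the two policies. Lemmas~\ref{lem:value} and~\ref{lem:law} therefore give
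\begin{equation}
\|\bar V^\star-\bar V^\pi\|\le\eps/2.
\label{eq:final1}
\end{equation}
Given success, a rollout has a bad $D$ with probability at most $2S\beta\zeta$. By Lemmas~\ref{lem:acc}(iii) and~\ref{lem:law}, at every pair,
\begin{equation}
\PP_{a\sim\pi(\cdot\mid x,z)}\bigl(\gap(x,a,z)>5\eta\bigr)\quad\text{is negligible.}
\label{eq:final2}
\end{equation}
The loss at $(x,z)$ is at most the expected gap of the first action plus $\|\bar V^\star-\bar V^\pi\|$. It is therefore at most $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diffuse}]
Let $\ell=\log(3S/\delta)$, and run \textsc{Replan} with accuracy $\alpha=\eps/(3\sqrt\ell)$. Let $\pi$ be the law of its answer and $\widehat\Pi$ the stored policy. The variables
\[
G_{x,z}=V^\star(x,z)-q_{\bar V^\pi}\bigl(x,\widehat\Pi(x,z),z\bigr)\in[0,\beta]
\]
are independent. By \eqref{eq:final1} and \eqref{eq:final2}, each exceeds $\alpha$ with negligible probability. Put $G'_{x,z}=\min\{G_{x,z},\alpha\}$. Then
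\begin{align*}
\bigl(\bar V^\pi-q_{\bar V^\pi}^{\widehat\Pi}\bigr)(x)
&=\sum_z\mu(z)(G_{x,z}-\E G_{x,z})\\
&\le\sum_z\mu(z)(G'_{x,z}-\E G'_{x,z})+\beta\sum_z\mu(z)\one\{G_{x,z}>\alpha\}.
\end{align*}
Since $\sum_z\mu(z)^2\le\beta^{-2}$, Hoeffding's inequality bounds the first term by $\alpha\sqrt\ell/\beta$ at all states, with probability at least $1-\delta/3$. Markov's inequality bounds the second by $\alpha/\beta$ at all states, except with negligible probability. By \eqref{eq:res}, $\bar V^\pi-\bar V^{\widehat\Pi}\le2\alpha\sqrt\ell$ on these events. With probability at least $1-\delta$, the loss at a fixed pair is therefore at most $G_{x,z}+2\alpha\sqrt\ell\le3\alpha\sqrt\ell=\eps$.
\end{proof}

\end{document}
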